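# The Price of Selective Pessimism in Offline RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one offline reinforcement learning (RL) algorithm can keep two standard guarantees. Pessimistic value iteration (PVI) competes with every covered policy on every instance, with an error that grows with the number of states. When actions do not affect transitions, contextual bandit (CB) methods compete with a policy class at the state-free rate $\sqrt{C/T}$, where $T$ is the number of episodes and $C$ bounds the one-step importance weights. We determine the optimal trade-off between these guarantees, up to factors polynomial in the horizon and in logarithms. Among algorithms that keep the PVI guarantee, the optimal regret on bandit instances is $\min\{1,C/\sqrt T\}$ until $T\approx C^{5/2}$. It then drops abruptly to $\sqrt{C/T}$. If the class contains an optimal policy, the threshold is $C^2$. The lower bounds use three steps, two actions and two policies. They are matched by a linear-time rule that chooses between the outputs of PVI and a CB method.

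## 1 Introduction

We study offline policy learning when the learner does not know whether its actions affect future states. If they do not, the problem is a sequence of CB problems, and a good policy can be learned without visiting most states. If they do, a policy chosen for its immediate rewards can be worse than the policy already in use.

Krishnamurthy et al. (2023) proposed selective uncertainty propagation to handle both cases with one method. They construct confidence intervals that charge for future uncertainty only in proportion to the estimated *shift*, the effect of an action on the next-state distribution. They also modify PVI accordingly. The aim is to do as well as CB methods on bandit-like instances without losing the protection of pessimism elsewhere. They do not prove a regret bound. We determine how far any algorithm can go toward this aim.

The answer depends on overlap. Suppose a recommender logs one default action almost always and tries an alternative with probability $1/C$. PVI promises to do nearly as well as the default. A CB method promises to adopt the alternative if it is better. Keeping both promises requires ruling out harm from taking the rare action several times in a row, which may never happen in the data.

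Among algorithms that keep the PVI guarantee, the optimal regret on zero-shift instances is as follows. The table takes the worst case over the number of states and is stated for a class $\Pi$ of two policies.

| Benchmark | Threshold | Regret below it | Regret above it |
|---|---|---|---|
| Best policy in $\Pi$ | $T\approx C^{5/2}$ | $\min\{1,C/\sqrt T\}$ | $\sqrt{C/T}$ |
| Optimal policy, if it lies in $\Pi$ | $T\approx C^{2}$ | $1$ | $\sqrt{C/T}$ |

In the first row, regret $\epsilon$ therefore takes about $C/\epsilon^2+\min\{C^2/\epsilon^2,C^{5/2}\}$ episodes. A learner who is told that the shift is zero needs only $C/\epsilon^2$. Theorems 1 and 2 give the whole trade-off, for every number of states and every multiplicative weakening of the PVI guarantee.

**Related Work:** PVI was analyzed by Jin et al. (2021) and Rashidinejad et al. (2021), and its tabular sample complexity was settled by Li et al. (2024). Xie et al. (2021) emphasize competing with every covered policy, which is the form we use. Variance-dependent bounds adapt to bandits with independent contexts (Zanette and Brunskill 2018; Yin and Wang 2021), but they still depend on the number of states. Zhang et al. (2022) test for bandit structure online. Maran et al. (2026) and Pla et al. (2026) obtain improved rates when the exogenous structure is known in advance. Our question concerns the cost of not knowing it.

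The closest impossibility result we know is due to Lee et al. (2022). They show that model selection in offline bandits cannot optimally balance approximation, complexity and coverage. Their setting has no transitions, so the thresholds above do not arise there.

Several of our tools are borrowed. The collision statistics and paired perturbations come from distribution testing (Paninski 2008; Chan et al. 2014; Diakonikolas and Kane 2016). Expansions of policy value around the behavioral policy appear in Kakade and Langford (2002) and Farias et al. (2022). Statistics that link several independent observations follow Robins et al. (2008). Hiding latent states behind random labels is a standard device in RL lower bounds (Dann et al. 2021; Foster et al. 2022).

## 2 Preliminaries

**Setting:** An episodic Markov decision process (MDP) has horizon $H$, at most $S$ states per step, and a finite action set $\mathcal A$. Given $(x_h,a_h)$, the reward $r_h\in[0,1]$ and next state $x_{h+1}$ are drawn independently of the past. We write $R_h$ for the mean reward and $P_h$ for the transition kernel. A policy in place of an action denotes averaging over that policy's actions. The value of $\pi$ is $J(\pi)=\mathbb E_\pi\sum_h r_h$, and $J^*$ is the optimal value.

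**Data Collection Process:** The learner observes $T$ independent episodes from a known Markov policy $\pi_b$. We write $\mathbb E_b$ for expectation under $\pi_b$ and $d_h$ for the law of $x_h$ under $\pi_b$. The learner has a finite class $\Pi$ of Markov policies, each satisfying $\pi_h(a|x)\le C\pi_{b,h}(a|x)$. We set $m=T/C$. The output $\hat\pi$ may be any policy, including a randomized or history-dependent policy outside $\Pi$.

Throughout, $K\ge1$ denotes a factor bounded by a polynomial in $H$ and $\log(2S|\mathcal A|)$. It may change from line to line.

### 2.1 Guarantees of Interest

The concentrability of a policy $\pi'$ is
$$C_{\pi'}=\max_{h,x,a}\frac{\Pr_{\pi'}(x_h=x,a_h=a)}{\Pr_{\pi_b}(x_h=x,a_h=a)}\ge1 .$$
Call an algorithm **$\tau$-safe** if, for every MDP and every deterministic Markov policy $\pi'$, with probability at least $0.9$,
$$J(\hat\pi)\ge J(\pi')-\tau\sqrt{C_{\pi'}}.\tag{1}$$
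PVI is $\tau$-safe with $\tau=K\sqrt{S/T}$, as we recall in Section 5.

An MDP has **zero shift** if $P_h(\cdot|x,a)$ never depends on $a$. On such an instance, the **regret** is $\max_{\pi\in\Pi}J(\pi)-J(\hat\pi)$. The instance is **realizable** if $\Pi$ contains an optimal policy. We seek the smallest regret that a $\tau$-safe algorithm can guarantee with probability $0.9$ on zero-shift instances.

## 3 Shift Model

Fix a Markov policy $\pi$. Following Krishnamurthy et al. (2023), its shift is $\Delta_h(y|x)=P_h(y|x,\pi)-P_h(y|x,\pi_b)$. We write $\Delta_hf(x)=\sum_y\Delta_h(y|x)f(y)$. We will not estimate this kernel, because two summaries of it suffice.

The first is the *marginal shift* $u_h(y)=\mathbb E_b\Delta_h(y|x_h)$.

For the second, take any functions $V_h$ with values in $[0,H-h+1]$ and $V_{H+1}=0$. Set $\ell=\mathbb E V_1(x_1)$, and define
$$\delta_h=r_h+V_{h+1}(x_{h+1})-V_h(x_h),\qquad A_h(x)=\mathbb E_\pi[\delta_h\mid x_h=x],$$
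$$F_h(x)=\mathbb E_b\Big[\sum_{k\ge h}A_k(x_k)\,\Big|\,x_h=x\Big],\qquad G=\sum_h\mathbb E_bA_h(x_h).$$
The *projected shift* is $g_h=\Delta_hF_{h+1}$. It measures the error made by treating the instance as a bandit:
$$J(\pi)-\ell\overset{(i)}=\sum_h\mathbb E_\pi A_h(x_h)\overset{(ii)}=G+\sum_{h<H}\mathbb E_\pi g_h(x_h).\tag{2}$$
Here (i) follows by telescoping $V$. For (ii), substitute $A_h=F_h-P_h(\cdot|\cdot,\pi_b)F_{h+1}$ and telescope $F$.

Both $G$ and $\mathbb E_bg_h$ can be estimated from the data. Replacing $\mathbb E_\pi$ by $\mathbb E_b$ in the last sum costs roughly the product of the sizes of $u$ and $g$. The next section shows that this product determines the price of safety.

## 4 Theory: The Price of Selectivity

Define
$$\varepsilon_0=\sqrt{S/T},\qquad \varepsilon_1=S^{1/4}/\sqrt m,\qquad \varepsilon_2=S^{3/8}/\sqrt m .$$
The first is the scale of the PVI guarantee. The other two are the scales at which the marginal and projected shifts can be detected. The prices in the general and realizable cases are
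$$\psi=\min\{1,\varepsilon_1,\varepsilon_1\varepsilon_2\}=\min\Big\{1,\;S^{1/4}\sqrt{\tfrac CT},\;\tfrac{S^{5/8}C}{T}\Big\},\qquad \psi_*=\min\{1,\varepsilon_1^2\}\le\psi .$$

**Theorem 1.** *There is a universal constant $c\in(0,1)$ with the following property. Let $H\ge3$, $S\ge3$ and $C\ge2$. Let $\mathcal A=\{0,1\}$, let $\pi_b$ play $1$ with probability $1/C$ everywhere, and let $\Pi$ consist of the two constant policies. In each case below, there is a zero-shift instance on which the stated regret occurs with probability greater than $0.1$.*

*(a) Every algorithm has regret at least $c\min\{1,m^{-1/2}\}$, on a realizable instance.*

*(b) If $\varepsilon_0\le\tau\le c\psi$, every $\tau$-safe algorithm has regret at least $c\psi$.*

*(c) If $\varepsilon_0\le\tau\le c\psi_*$, every $\tau$-safe algorithm has regret at least $c\psi_*$, on a realizable instance.*

Section 6 describes the instances and Appendix B gives the proof. We now construct a method that matches all three bounds.

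### 4.1 Inputs

The method takes two inputs, both fixed independently of a holdout set of $T\ge5$ episodes.

**Input 1 (CB policy):** A Markov policy $\pi$ with $\pi\le C\pi_b$.

**Input 2 (Pessimistic solution):** A Markov policy $\pi_p$ and functions $V_h$ as in Section 3 such that, for all $h$ and $x$,
$$V_h(x)\le R_h(x,\pi_p)+\sum_yP_h(y|x,\pi_p)V_{h+1}(y).\tag{3}$$
By backward induction, (3) gives $J(\pi_p)\ge\ell$.

No estimate of the shift, and no bound on it, is required as an input.

### 4.2 Combining Inputs

Split the holdout set into parts $0,\dots,4$, each of size $n=\lfloor T/5\rfloor$. Let $\hat{\mathbb E}_k$ denote the average over part $k$. From part $0$, compute the empirical state frequencies $\hat d_h$. With $L=\log(2000SH)$, set
$$\beta=\frac1{m\sqrt S}+\frac{2L}n,\qquad \nu_h=\hat d_h+\beta,\qquad \nu_h^+=\nu_h+\frac1{mS^{1/4}} .$$
Let $w_h=\pi_h(a_h|x_h)/\pi_{b,h}(a_h|x_h)$ and $Y_h=\sum_{k\ge h}w_k\delta_k$. From parts $1$ and $2$, compute $\hat G=\hat{\mathbb E}_1Y_1$ and
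$$\begin{aligned}
\hat F_h(x)&=\hat{\mathbb E}_1[Y_h\mathbf 1\{x_h=x\}]/\nu_h^+(x),\\
\hat e_h(x)&=\hat{\mathbb E}_2[w_h\delta_h\mathbf 1\{x_h=x\}],\\
\hat u_h(y)&=\hat{\mathbb E}_2[(w_h-1)\mathbf 1\{x_{h+1}=y\}] &&(h<H),\\
\hat v_h(x)&=\hat{\mathbb E}_2[(w_h-1)\hat F_{h+1}(x_{h+1})\mathbf 1\{x_h=x\}] &&(h<H).
\end{aligned}$$
Parts $3$ and $4$ give independent copies, which we mark with primes. For $\hat z\in\{\hat e,\hat u,\hat v\}$, define
$$N(\hat z)=\max_h\Big(\sum_x\frac{\hat z_h(x)\hat z'_h(x)}{\nu(x)}\Big)_+^{1/2}.$$
Here $\nu$ is taken at the step to which $x$ belongs. Note that each term of $N(\hat v)$ links four episodes.

Finally, let $\hat\chi=N(\hat u)+\varepsilon_1$ and $\hat b=\sum_{h,x}\hat v_h(x)$. For a sufficiently large factor $K_0$ of the same type as $K$, set
$$W=K_0\Big[m^{-1/2}+|\hat b|+\hat\chi\big(\hat\chi+\varepsilon_0+\min\{N(\hat e),\,N(\hat v)+\varepsilon_2\}\big)\Big].\tag{4}$$
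Given a tolerance $\tau$, **return $\hat\pi=\pi$ if $\hat G-W\ge-\tau$, and $\hat\pi=\pi_p$ otherwise.** This takes $O((T+S)H)$ arithmetic operations.

**Theorem 2.** *Suppose we have Inputs 1 and 2, and let $\varepsilon_0\le\tau<H$. The following hold with probability at least $0.99$.*

*(a) On every MDP, $J(\hat\pi)\ge\ell-\tau$.*

*(b) On a zero-shift MDP,*
$$J(\pi)-J(\hat\pi)\le Km^{-1/2}+K\psi\,\mathbf 1\{\tau<K\psi\}.$$

*(c) On a zero-shift MDP,*
$$J^*-J(\hat\pi)\le3\big(J^*-J(\pi)\big)+Km^{-1/2}+K\psi_*\mathbf 1\{\tau<K\psi_*\}.$$

The proof is in Appendix A. The tolerance is what removes the dependence on $S$. The radius $W$ can be much larger than the bandit rate, but once it fits within the error that PVI already allows itself, the learner can accept the bandit policy at no further cost.

## 5 Modifying Pessimistic Value Iteration

We now supply the inputs using standard methods. We use a third of the data for each input and the last third as the holdout set, which changes only constants.

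For Input 1, maximize the empirical mean of $\sum_hw_hr_h$ over $\Pi$. Under zero shift this statistic is unbiased for $J(\pi)$. It is at most $CH$ and has second moment at most $CH^2$. Bernstein's inequality then gives regret $O(H\sqrt{C\log(2|\Pi|)/T})$ with probability $0.99$.

For Input 2, run PVI with a separate batch of episodes for each step. Let $n_h(x,a)$ be the visit counts and let $b_h=K/\sqrt{\max\{1,n_h\}}$. Set $Q_h$ to the empirical mean of $r_h+V_{h+1}(x_{h+1})$ minus $b_h$, truncated below at zero. An empty mean is zero. Let $V_h=\max_aQ_h$, and let $\pi_p$ be greedy.

By Hoeffding's inequality and a Chernoff bound, with probability $0.99$ we have, at every $(h,x,a)$,
$$0\le R_h+P_hV_{h+1}-Q_h\le2b_h,\qquad \max\{1,n_h\}\ge T\Pr\nolimits_{\pi_b}(x_h=x,a_h=a)/K .$$
This gives (3). For every deterministic $\pi'$, telescoping and Cauchy–Schwarz give
$$J(\pi')-\ell\le2\sum_h\mathbb E_{\pi'}b_h\le K\sqrt{SC_{\pi'}/T}.$$

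Hence, for $K\varepsilon_0\le\tau<H$, the rule of Section 4.2 with tolerance $\tau/2$ is $\tau$-safe. Its regret on zero-shift instances is at most
$$K\sqrt{C\log(2|\Pi|)/T}+K\psi\,\mathbf 1\{\tau<K\psi\},\tag{5}$$
with $\psi_*$ in place of $\psi$ on realizable instances. For $|\Pi|=2$, Theorem 1 matches both terms of (5) and the location of the jump.

For $\tau\ge H$, safety is vacuous and we return $\pi$. The rule is therefore used only when $S\le H^2T$, so $\log S$ can be replaced by $\log(H^2T)$.

**Corollary 3.** *Let $H\ge3$, $C\ge2$ and $|\Pi|=2$. Require $B\sqrt{S/T}$-safety, where $B$ is any sufficiently large polynomial in $H$ and $\log(2|\mathcal A|T)$. In the worst case over $S$, $\pi_b$ and $\Pi$, the optimal regret and the thresholds are those in the table of Section 1, up to factors polynomial in $H$ and $\log(2|\mathcal A|T)$.*

*Proof.* The second term of (5) is nonzero only if $\varepsilon_0<K\psi$. The inequality $\varepsilon_0<K\varepsilon_1$ gives $S<K^4C^2$, and hence $\psi\le\min\{1,KC/\sqrt T\}$. The inequality $\varepsilon_0<K\varepsilon_1\varepsilon_2$ then gives $T<K^2C^2S^{1/4}<K^3C^{5/2}$. Similarly, $\varepsilon_0<K\psi_*$ forces $T<K^2C^2$. This proves the upper bounds.

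For the lower bounds, let $B'=B/c$ and
$$S=\big\lfloor\min\{T/B'^2,\;C^2/B'^4\}\big\rfloor .$$
If $S<3$, all entries of the table are within a factor $O(B')$ of the bound in Theorem 1(a). So suppose $S\ge3$. By the choice of $S$, we have $B'\varepsilon_0\le\min\{1,\varepsilon_1\}$.

If $T\le C^2/B'^2$, then also $B'\varepsilon_0\le\varepsilon_1^2$. Theorem 1(c) gives regret at least $B\varepsilon_0\ge c/2$.

If $C^2/B'^2<T\le C^{5/2}/(2B'^3)$, then $B'\varepsilon_0\le\varepsilon_1\varepsilon_2$. Theorem 1(b) gives regret at least $B\varepsilon_0\ge cC/(2B'\sqrt T)$.

Above the thresholds, apply Theorem 1(a). ∎

At the critical point, $S\approx C^2$ and $m\approx S^{3/4}$. Most states have never been observed with the rare action, so count-based estimates of its transitions are uninformative. The bandit rate can thus be attained safely well before the shift model can be estimated.

## 6 A Hard Environment

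The lower bounds use the following three-step environment. Let $s=\lfloor(S-1)/2\rfloor$, fix $q,\eta\in(0,1]$, and put $\kappa=\eta/24$.

**States:** Step 1 has a single state. Steps 2 and 3 have states $(i,y)$ and $(j,y')$ respectively, with $i,j\in[s]$ and $y,y'\in\{\pm1\}$. There is also an absorbing sink with zero reward. Hidden signs $\sigma,\sigma'\in\{\pm1\}^s$ give these states the *colors* $z=\sigma_iy$ and $z'=\sigma'_jy'$.

**Transitions:** After step 1, an episode enters the sink with probability $1-q$. Otherwise it is *active*, and its indices $i,j$ are independent and uniform whatever the actions. After step 3, every episode is in the sink. The colors follow one of two rules.

- In the *bandit version*, $z$ and $z'$ are independent fair signs. This version has zero shift.
- In the *dynamic version*, $z$ has mean $-\eta a_1$. If $a_2=1$ then $z'=z$, and otherwise $z'$ is a fresh fair sign.

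**Rewards:** Step 1 pays $q\kappa a_1$. In an active episode, step 2 pays $\kappa a_2$, and step 3 pays $1/2-\kappa$ for action $0$ and $(1+z')/2$ for action $1$.

In the bandit version, always playing $1$ gains $3q\kappa$ over always playing $0$. In the dynamic version, three consecutive uses of action $1$ create a bias, carry it forward, and turn it into a loss of $q\eta/2$.

The exponents come from counting coincidences. Let $\lambda=qm/s$ be the expected number of rare actions per index. Detecting the bias takes two episodes that share an index, and is impossible when $s\lambda^2\eta^4$ is small. Detecting the copying takes four rare actions: two that leave a common index, and two that reveal the colors where those land. This is impossible when $s\lambda^4$ is small. Taking $\lambda\approx s^{-1/4}$ and $\eta\approx s^{-1/8}$ hides a loss of $q\eta\approx s^{5/8}/m$. Appendix B shows that no other pattern helps, and that the learner cannot recover the loss by exploiting the colors it does learn.

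**Conclusion:** The state-free bandit guarantee and the PVI guarantee are compatible beyond about $C^{5/2}$ episodes, or $C^2$ under realizability, and not before. We have not optimized the dependence on $H$, and the regret guarantee concerns instances with exactly zero shift. The lower bound uses (1) for a covered policy that is not optimal, so it does not address guarantees against the optimal policy alone. It also does not contradict the interval of Krishnamurthy et al. (2023), which takes a bound on the shift estimation error as an input.

## A Proof of Theorem 2

We drop step indices when they are clear. Write $\|f\|_p^2=\sum_xp(x)f(x)^2$ and $\|f\|=\|f\|_d$.

By Bernstein's inequality, with probability $0.999$ we have $|\hat d-d|\le\sqrt{2dL/n}+L/n$ at every step and state. Condition on a realization of part $0$ with this property. Then
$$\max\{d/2,\beta\}\le\nu\le2d+2\beta,\qquad S\beta\le K(\varepsilon_0^2+\varepsilon_1^2),\qquad \sum_x\frac{(\nu^+-d)^2}{\nu^+}\le K(\varepsilon_0^2+\varepsilon_2^2).\tag{6}$$
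The last bound holds because each summand is $O(\beta+1/(mS^{1/4}))$.

Define $\chi=\max_h\|u_h\|_{1/\nu}$. By Cauchy–Schwarz, $|\langle u_h,f\rangle|\le\chi\|f\|_\nu$. Our first lemma shows that a small marginal shift controls the change of measure over many steps.

**Lemma A.1.** *If $f$ is a function of $x_k$ with $|f|\le K$, then*
$$|\mathbb E_\pi f-\mathbb E_bf|\le K\chi\,(\|f\|+\varepsilon_0+\varepsilon_1+\chi).$$

*Proof.* By scaling, assume $|f|\le1$. For $h\le k$, let $f_h(x)=\mathbb E_\pi[f(x_k)\mid x_h=x]$, and put $M=\max_h\|f_h\|_\nu$. Then
$$\|f_h\|^2\overset{(i)}\le\langle d_{h+1}+u_h,f_{h+1}^2\rangle\overset{(ii)}\le\|f_{h+1}\|^2+\chi M .$$
Here (i) is Jensen's inequality, and (ii) uses $f_{h+1}^2\le|f_{h+1}|$. Iterating and applying (6) gives
$$M^2\le2\|f\|^2+2H\chi M+2S\beta .$$
Hence $M\le\sqrt2(\|f\|+\sqrt{S\beta})+2H\chi$. Finally, telescoping gives $\mathbb E_\pi f-\mathbb E_bf=\sum_{h<k}\langle u_h,f_{h+1}\rangle$, which is at most $H\chi M$ in absolute value. ∎

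Next we analyze the statistics. The mean of $\hat F$ is $\bar F=Fd/\nu^+$. Let $\bar g_h=\Delta_h\bar F_{h+1}$. The means of $\hat e$, $\hat u$ and $\hat v$ are $dA$, $u$ and $d\bar g$. All of $A,F,\bar F,g,\bar g$ are bounded by $K$.

**Lemma A.2.** *With conditional probability at least $0.995$,*
$$|\hat G-G|\le Km^{-1/2},\qquad \Big|\hat b-\sum_h\mathbb E_b\bar g_h\Big|\le K\big(m^{-1/2}+(\varepsilon_1+\chi)^2\big),$$
$$\chi\le K\hat\chi,\qquad \|A_h\|\le K(N(\hat e)+\varepsilon_0+\varepsilon_1),\qquad \|\bar g_h\|\le K(N(\hat v)+\varepsilon_0+\varepsilon_2+\chi)$$
*for all $h$. On the same event, if the shift is zero,*
$$\hat\chi\le K\varepsilon_1,\qquad N(\hat e)\le K(\max_h\|A_h\|+\varepsilon_1),\qquad N(\hat v)\le K\varepsilon_2 .$$

*Proof.* Let $X,X'$ be independent copies of a random vector with mean $\mu$ and covariance $\Sigma$. Then
$$\operatorname{Var}\langle X,X'\rangle=\|\Sigma\|_F^2+2\mu^\top\Sigma\mu\le\|\Sigma\|_F^2+2\|\Sigma\|_F\|\mu\|_2^2,$$
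where $\|\cdot\|_F$ is the Frobenius norm. By Chebyshev's inequality and AM–GM, with probability $1-1/(1000H)$,
$$\big|\langle X,X'\rangle-\|\mu\|_2^2\big|\le\tfrac12\|\mu\|_2^2+K\|\Sigma\|_F.\tag{7}$$
We apply (7) to $\hat e/\sqrt\nu$, $\hat u/\sqrt\nu$ and $\hat v/\sqrt\nu$ at each step. We use two facts. A vector with only one nonzero coordinate has a diagonal second-moment matrix. The Frobenius norm is monotone on positive semidefinite matrices.

At step $h+1$, let $\bar d=2d_{h+1}+u_h\ge0$ and $D=\operatorname{diag}(\bar d/\nu)$. Since $(w_h-1)^2\le Cw_h+1$,
$$\mathbb E_b[(w_h-1)^2\mathbf 1\{x_{h+1}=y\}]\le C\bar d(y).\tag{8}$$
Also, (6) gives
$$\|D\|_F\le4\sqrt S+\chi/\sqrt\beta\le m(4\varepsilon_1^2+\varepsilon_1\chi).\tag{9}$$

*The statistics $\hat u$ and $\hat e$.* For $\hat u/\sqrt\nu$, (8) gives $\Sigma\preceq(K/m)D$, so $\|\Sigma\|_F\le K(\varepsilon_1^2+\varepsilon_1\chi)$. Then (7) yields $\chi^2\le2N(\hat u)^2+K(\varepsilon_1^2+\varepsilon_1\chi)$, and hence $\chi\le K\hat\chi$.

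For $\hat e/\sqrt\nu$, the bound $\mathbb E_b[w_h^2\mid x_h]\le C$ gives $\Sigma\preceq(K/m)I$. So $\|\Sigma\|_F\le K\varepsilon_1^2$.

*The statistic $\hat v$.* We have $\mathbb E_b[Y_h^2\mid x_h]\le CH^4$. Therefore
$$\operatorname{Cov}(\hat F)\preceq\frac Km\operatorname{diag}(1/\nu^+),\qquad \mathbb E\hat F(y)^2\le K\Big(1+\frac1{m\nu^+(y)}\Big)\le KS^{1/4}.\tag{10}$$
Write the covariance of $\hat v/\sqrt\nu$ as $\Sigma_1+\Sigma_2$. Here $\Sigma_1$ is the expected covariance given $\hat F$, and $\Sigma_2$ is the covariance of the conditional mean.

By (10) and $\mathbb E_b[(w_h-1)^2\mid x_h]\le C$, we have $\Sigma_1\preceq(KS^{1/4}/m)I$. Thus $\|\Sigma_1\|_F\le K\varepsilon_2^2$.

For $\Sigma_2$, Jensen's inequality gives, for every $f$,
$$\|\Delta_hf\|^2\le2\|f\|_{\bar d}^2.\tag{11}$$
The conditional mean is $d\,\Delta_h\hat F/\sqrt\nu$. By (6) and (11), it is the image of $\sqrt{\bar d}\,\hat F$ under a fixed linear map of norm at most $2$. By (10), the covariance of $\sqrt{\bar d}\,\hat F$ is at most $(K/m)D$. So (9) gives $\|\Sigma_2\|_F\le K(\varepsilon_1^2+\varepsilon_1\chi)$.

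*Converting norms.* States with $d\ge\beta$ have $\nu\le4d$, and the remaining states have total mass at most $S\beta$. Hence, whenever $|f|\le K$,
$$\tfrac12\|df\|_{1/\nu}^2\le\|f\|^2\le4\|df\|_{1/\nu}^2+KS\beta .$$
Together with (7), this gives the bounds on $\|A_h\|$ and $\|\bar g_h\|$. It also gives the three zero-shift bounds, since in that case $u=0$ and $\bar g=0$.

*The scalar statistics.* We have $\operatorname{Var}\hat G\le K/m$. Conditioning again on $\hat F$,
$$\begin{aligned}
\operatorname{Var}\sum_x\hat v_h(x)&\overset{(i)}\le\frac Cn\sum_y\bar d(y)\,\mathbb E\hat F(y)^2+\operatorname{Var}\langle u_h,\hat F\rangle\\
&\overset{(ii)}\le\frac Km\Big(1+\frac{\operatorname{tr}D}m+\chi^2\Big)\overset{(iii)}\le K\Big(\frac1m+(\varepsilon_1+\chi)^4\Big).
\end{aligned}$$
Here (i) uses (8), and (ii) uses (10). For (iii), use $\operatorname{tr}D\le\sqrt S\|D\|_F$, (9) and $1/m\le\varepsilon_1^2$.

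Apply Chebyshev's inequality to these scalars with failure probability $1/(1000H)$ each. In total there are at most $5H$ events, so a union bound completes the proof. ∎

We work on the event of Lemma A.2 from now on.

**Part (a).** It suffices to show that $|J(\pi)-\ell-\hat G|\le W$. Indeed, an accepted policy then has value at least $\ell-\tau$, and $\pi_p$ has value at least $\ell$.

The first equality in (2) and Lemma A.1 give
$$|J(\pi)-\ell-G|\le K\hat\chi\,\big(N(\hat e)+\varepsilon_0+\hat\chi\big).\tag{12}$$

To use the second equality in (2), let $\Gamma=F_{h+1}-\bar F_{h+1}$. By (6), $|\Gamma|\le K$ and $\|\Gamma\|_\nu\le K(\varepsilon_0+\varepsilon_2)$. Therefore
$$|\mathbb E_b(g_h-\bar g_h)|=|\langle u_h,\Gamma\rangle|\le K\chi(\varepsilon_0+\varepsilon_2).$$
By (11),
$$\|g_h-\bar g_h\|^2\le4\|\Gamma\|^2+2\langle u_h,\Gamma^2\rangle\le K(\varepsilon_0+\varepsilon_2+\chi)^2 .$$
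Applying Lemma A.1 to each $g_h$, and then Lemma A.2, gives
$$|J(\pi)-\ell-G|\le|\hat b|+Km^{-1/2}+K\hat\chi\,\big(N(\hat v)+\varepsilon_2+\varepsilon_0+\hat\chi\big).\tag{13}$$
Take the smaller of (12) and (13), and add $|\hat G-G|$. The result is at most $W$ when $K_0$ is large enough.

**Parts (b) and (c).** If $\pi$ is returned, there is nothing to prove. Suppose $\pi_p$ is returned. Under zero shift, (2) gives $J(\pi)-J(\pi_p)\le J(\pi)-\ell=G$. The rejection condition and Lemma A.2 give
$$G\le K_1m^{-1/2}+K_1\varepsilon_1\big(\varepsilon_0+\varepsilon_1+\min\{\max_h\|A_h\|,\varepsilon_2\}\big)-\tau\tag{14}$$
for some factor $K_1$ of the same type as $K$.

If $K_1\varepsilon_1>1/2$, then $\psi\ge\psi_*\ge1/(4K_1^2)$. Both claims then hold trivially with $K=4HK_1^2$, since $\tau<H$. So assume $K_1\varepsilon_1\le1/2$, which gives $K_1\varepsilon_1\varepsilon_0\le\tau/2$.

Since $\|A_h\|\le H$ and $\varepsilon_1\le\min\{1,\varepsilon_2\}$, (14) gives $G\le Km^{-1/2}+K\psi-\tau/2$. This proves (b).

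For (c), let $\rho=J^*-J(\pi)$. Under zero shift, (3) implies
$$A_h(x)\ge R_h(x,\pi)-R_h(x,\pi_p)\ge R_h(x,\pi)-\max_aR_h(x,a).$$
So the negative parts of the $A_h$ have total expectation at most $\rho$, and
$$\sum_h\|A_h\|^2\le H\sum_h\mathbb E_b|A_h|\le H(G+2\rho).$$
By AM–GM, $K_1\varepsilon_1\max_h\|A_h\|\le(G+2\rho)/2+K\varepsilon_1^2$. Substituting into (14) gives $G\le2\rho+Km^{-1/2}+K\psi_*-\tau$. Since $J^*-J(\pi_p)\le\rho+G$, this proves (c). ∎

## B Proof of Theorem 1

**Part (a).** Use one state per step, with rewards only at step 1. Action $0$ pays $1/2$, and action $1$ pays a Bernoulli reward with mean $1/2\pm\epsilon$. Both instances are realizable and have zero shift. Every policy has regret at least $\epsilon/2$ on one of them. For $\epsilon\le1/4$, the KL divergence between the two data laws is $O(m\epsilon^2)$. Take $\epsilon$ to be a small multiple of $\min\{1,m^{-1/2}\}$ and apply Pinsker's inequality.

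**Parameters for parts (b) and (c).** We use the environment of Section 6. Let $\gamma=10^{-9}$, and take $c\le\gamma^{3/2}/400$. Set
$$q=\min\{1,\gamma s^{3/4}/m\}\ \text{ for (b)},\qquad q=\min\{1,\gamma s^{1/2}/m\}\ \text{ for (c)}.$$
In both cases, set
$$\lambda=qm/s,\qquad \eta=\min\{1,\gamma s^{-1/4}\lambda^{-1/2}\}.$$
Then $q\eta=\min\{q,\gamma s^{1/4}\sqrt{q/m}\}$. Since $s\ge S/4$,
$$q\eta\ge100c\psi\ \text{ in (b)},\qquad q\eta\ge100c\psi_*\ \text{ in (c)}.\tag{15}$$

Both parts assume $\varepsilon_0\le c\psi$. This implies $S\le T$ and $\sqrt S\le c^2C$. As $\lambda\ge\min\{m/s,\gamma/\sqrt s\}$, we obtain
$$1/C\le\lambda\le\gamma s^{-1/4},\qquad \eta\ge\sqrt\lambda .\tag{16}$$

Draw the signs $\sigma,\sigma'$ uniformly at random. Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting laws of the data in the bandit and dynamic versions. We include the learner's random seed in the data.

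**Lemma B.1.** $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le0.01$.

*Proof.* The *skeleton* of the data records all actions, which episodes are active, and the indices $(i_t,j_t)$ of each active episode $t$. It has the same law in both versions.

From the skeleton, form a bipartite multigraph on two copies of $[s]$. An active episode $t$ can have any of three roles:

- it is a *probe* at $i_t$ if $a_1=1$;
- it is an *edge* between $i_t$ and $j_t$ if $a_2=1$;
- it *reveals* $j_t$ if $a_3=1$.

Given the skeleton, the remaining data are equivalent to the signs $y_t$, the products $l_t=y_ty'_t$, and the signs $\sigma'_j$ at revealed vertices. In the bandit version, all the $y_t,l_t,\sigma_i,\sigma'_j$ are independent fair signs. In the dynamic version, their joint law has the following density relative to that law:
$$\prod_{t\text{ probe}}(1-\eta\sigma_{i_t}y_t)\prod_{t\text{ edge}}(1+\sigma_{i_t}\sigma'_{j_t}l_t).\tag{17}$$

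Call the skeleton *good* if the graph is a forest and no component has two revealed vertices. For a good skeleton, root each component at its revealed vertex if it has one, and arbitrarily otherwise.

The edge factors in (17) vanish unless each hidden sign equals the root sign times the product of the $l_t$ along its path to the root. Averaging over the non-root signs therefore leaves, for each component,
$$\prod_{t\text{ probe in the component}}(1-\eta\,\sigma_{\rm root}X_t).$$
Here $X_t$ is $y_t$ times a product of edge labels, so the $X_t$ are independent fair signs under $\mathbb P_0$. If the root is not revealed, we average over its sign too.

Consider a component with $k$ probes. If its root is revealed, its likelihood ratio has second moment $(1+\eta^2)^k\le e^{k\eta^2}$. Otherwise the second moment is
$$\sum_r\binom k{2r}\eta^{4r}\le\exp\Big(\binom k2\eta^4\Big).$$
Let $Z_1$ count the probes that are connected to a revealed vertex. Let $Z_2$ count the pairs of distinct probes that share a component. KL divergence is at most the logarithm of the second moment of the likelihood ratio. Hence the conditional KL divergence is at most $\eta^2Z_1+\eta^4Z_2$. By Pinsker's and Jensen's inequalities,
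$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\Pr(\text{not good})+\sqrt{(\eta^2\,\mathbb EZ_1+\eta^4\,\mathbb EZ_2)/2}.\tag{18}$$

It remains to count. The expected number of edges between two given vertices on opposite sides is $\lambda/s$, and distinct edges are distinct episodes. So the expected number of cycles with $2r$ edges, including parallel edges, is at most $\lambda^{2r}$. The expected number of simple paths with $k\ge0$ edges that start on a given side is at most $s\lambda^k$.

Now attach a probe or a revealing episode to each end of such a path, one end at a time. Episodes not yet used contribute a factor of at most $\lambda$. At most two episodes already used can play the role: the edge at that end, and the episode attached to the other end. Each needs one further action to equal $1$, which has probability $1/C$. By (16), each end contributes at most $\lambda+2/C\le3\lambda$. So the expected number of paths with $k$ edges and both ends attached is at most $9s\lambda^{k+2}$.

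Paths between two revealed vertices have even $k\ge2$. Paths from a probe to a revealed vertex have odd $k$. Paths between two probes have even $k\ge0$. Summing the geometric series gives
$$\Pr(\text{not good})\le2\lambda^2+18s\lambda^4,\qquad \mathbb EZ_1\le18s\lambda^3,\qquad \mathbb EZ_2\le18s\lambda^2 .$$
Our parameters make each of $s\lambda^4$, $s\lambda^3\eta^2$ and $s\lambda^2\eta^4$ at most $\gamma^4$. Thus (18) is at most $25\gamma^2$. ∎

We now show that no output policy serves both versions.

**Values of an arbitrary policy.** Fix the data, and hence $\hat\pi$. Let $\mathbb E^\circ$ denote expectation over a fresh episode of $\hat\pi$ in the bandit version, conditioned on being active. The law of its states and actions does not involve the hidden signs. Therefore
$$\phi=1-\mathbb E^\circ[a_1a_2a_3]$$
is a function of the data alone.

Call an index *touched* if it appears in an active logged episode that uses action $1$ in one of its first three steps. In both versions, the signs at untouched indices remain independent and fair given the data.

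Let $\zeta$ be the probability that the fresh episode meets a touched index. The expected number of touched indices on each side is at most $3s\lambda$, so $\mathbb E\zeta\le6\lambda$. By Markov's inequality and (16),
$$\Pr(\zeta>\eta/48)\le288\lambda/\eta\le288\sqrt\gamma\le0.01.\tag{19}$$

Let $\pi^0$ and $\pi^1$ be the constant policies. In either version,
$$J(\hat\pi)-J(\pi^0)=q\kappa\,\mathbb E_{\hat\pi}[a_1+a_2+a_3\mid\text{active}]+\tfrac q2\,\mathbb E_{\hat\pi}[a_3z'\mid\text{active}].\tag{20}$$

**Safety forces deviations from $\pi^1$.** An active episode in the dynamic version has density $(1-\eta a_1z)(1+a_2zz')$ relative to the bandit version. So in the dynamic version,
$$\mathbb E_{\hat\pi}[a_3z'\mid\text{active}]=-\eta(1-\phi)+\mathbb E^\circ[a_3(z'+a_2z-\eta a_1zz')].$$
Episodes that meet a touched index contribute at most $3\zeta$ to the last term. Let $\Xi$ be the contribution of the other episodes.

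We may flip all untouched $\sigma_i$, all untouched $\sigma'_j$, both, or neither. These four operations preserve the conditional law of the signs, and the four resulting values of $\Xi$ sum to zero. Hence $\Xi\le0$ with conditional probability at least $1/4$.

If also $\phi\le1/2$ and $\zeta\le\eta/48$, then
$$J(\pi^0)-J(\hat\pi)\overset{(i)}\ge q\eta\Big(\frac14-\frac18-\frac1{32}\Big)\overset{(ii)}>\sqrt8\,\tau .$$
Here (i) follows from (20) and $\kappa=\eta/24$, and (ii) follows from (15) and the assumed bound on $\tau$.

The behavioral policy agrees with $\pi^0$ on the first three steps with probability at least $1/8$, and all later states are the sink. So $C_{\pi^0}\le8$, and this loss violates (1). Safety therefore requires
$$\mathbb P_1(\phi\le1/2,\ \zeta\le\eta/48)\le0.4 .$$
With Lemma B.1 and (19), we conclude that
$$\mathbb P_0(\phi>1/2,\ \zeta\le\eta/48)\ge0.58.\tag{21}$$

**Part (b).** In the bandit version, (20) gives
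$$J(\pi^1)-J(\hat\pi)\ge q\kappa\phi-\tfrac q2\,\mathbb E^\circ[a_3z'].$$
Episodes that meet a touched index contribute at most $\zeta$ to the last expectation. The contribution of the others is symmetric about zero given the data. By (21), with probability at least $0.29$ the regret is at least
$$q\eta/48-q\eta/96=q\eta/96\ge c\psi .$$
This probability is an average over the signs, so some fixed choice of signs attains it.

**Part (c).** Modify the bandit version so that action $1$ at step 3 of an active episode pays a fresh fair coin. This is a single zero-shift instance, and $\pi^1$ is optimal in it.

Given a skeleton in which no vertex is revealed twice, its data have the same law as under $\mathbb P_0$. Some vertex is revealed twice with probability at most $s\lambda^2$, which is at most $\gamma^2$ for the choice of $q$ in (c).

By (21), we have $\phi>1/2$ with probability at least $0.57$ on this instance. In that event the regret is at least $q\kappa\phi>q\eta/48\ge c\psi_*$. This completes the proof of Theorem 1. ∎
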